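# Stabilizability of neural fields from thick subsets: strong coupling and the critical decay rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stimulation devices usually reach only part of a neural field. Bombach and Ragni showed that the linearized Amari field is open-loop stabilizable from thick sets if the coupling is less than twice the instability threshold. We remove this restriction. For every integrable kernel, an explicit feedback achieves any rate below the activity decay constant $\alpha$ in all $L^p$ spaces. No rate above $\alpha$ is possible unless the control set has full measure. For even kernels in $L^2$, we give a necessary and sufficient condition for open-loop stabilization at exactly the rate $\alpha$. It holds for the Gaussian and Mexican hat kernels on every thick subset of the line. For the kernel $e^{-|x|}$ on $\mathbb R^d$ and a thick set that misses a ball, the optimal decay is instead $\exp(-\alpha t+ct^{1/(d+2)})$, up to the value of $c$. Finally, nonlinear fields with a bi-Lipschitz transfer function and a kernel in a weighted quasi-analytic class are globally stabilizable from thick sets at every coupling. This fails in every non-quasi-analytic class.

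## I. Introduction

The neural field equation of Amari [1] models the activity $a$ of a spatially extended population of neurons. With an input $u$ confined to a measurable set $E\subseteq\mathbb R^d$, it reads
$$\partial_ta+\alpha a-\mu Kf(a)=\mathbf 1_Eu,\qquad a(0)=a_0\in L^p(\mathbb R^d).\tag{1}$$
Here $\alpha>0$ is the activity decay, $\mu>0$ is the coupling, and $Kg=k*g$ with a real kernel $k\in L^1(\mathbb R^d)$. The transfer function $f$ is Lipschitz with $f(0)=0$. If $f'(0)=1$, the linearization at zero is
$$\partial_ta-Ba=\mathbf 1_Eu,\qquad B=-\alpha+\mu K.\tag{2}$$
We write $\kappa=\hat k$ and $\kappa^*=\sup\operatorname{Re}\kappa$.

Stabilization of neural fields is motivated by deep brain stimulation. The works [3], [4] allow delays and an unactuated population, provided that this population is weakly coupled to itself. Bombach and Ragni [2, Theorem III.5] proved that (2) is open-loop stabilizable if $E$ is thick, $k$ is a Schwartz function, $1<p<\infty$, and
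$$\mu\kappa^*<2\alpha.\tag{3}$$
Their proof uses a criterion from [5]. They obtain a feedback for $p=2$, apply it to (1) when $f'-1$ is uniformly small, and leave the strong-coupling regime open.

For real radial Fourier multipliers on $L^2$, Alphonse and Martin [6] had met the same restriction and asked whether it is needed. They also proved that thickness is necessary in the unstable case, extending [7].

We obtain the following results, none of which requires (3).

1. If $E$ is thick, then for each $\omega<\alpha$ a single feedback stabilizes (2) at rate $\omega$ in every $L^p$, $1\le p\le\infty$ (Theorem III.2). Rates above $\alpha$ are impossible if $|E^c|>0$ (Proposition III.3).
2. For $p=2$ and even $k$, the rate $\alpha$ itself is attained in open loop if and only if $\|(K-z)\varphi\|_2\ge cz\|\varphi\|_2$ for all $z>0$ and all $\varphi$ vanishing on $E$ (Theorem III.4). This is our main result. Section V verifies the condition for several kernels and sets, and finds the order of the loss for Bessel kernels.
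3. For bi-Lipschitz $f$, quasi-analyticity is the exact condition on a weighted Denjoy–Carleman class of kernels for (1) to be always globally stabilizable from thick sets (Theorem IV.3). We also treat local stabilization and $f=\tanh$.

For $p=2$ and radial kernels, raising the gain in the Lyapunov argument of [6] offers another way around (3). The critical rate is a harder matter. At high frequencies the field decays like $e^{-\alpha t}$, and on $E^c$ the control hardly affects it. Hautus-type tests for exponential stabilizability, such as [8], therefore degenerate at this rate. The corresponding endpoint problem in finite dimensions is studied in [9].

Our condition scales like the Russell–Weiss test for exact observability [10], for which see also [11]. To prove its sufficiency, we average the adjoint state over each time scale and estimate a square function. This is a dilation analogue of the passage from resolvent estimates to observability in [12], [13].

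Section II collects notation and tools. Sections III and IV treat the linear and the nonlinear equation. Section V examines the standard kernels, and Section VI discusses what remains open.

## II. Preliminaries

### A. Notation

We write $\|\cdot\|_p$ for the norm of $L^p=L^p(\mathbb R^d)$, $q$ for the exponent conjugate to $p$, and $E^c=\mathbb R^d\setminus E$. The ball of radius $r$ and the cube of side $L$, both closed and centered at $0$, are $B_r$ and $\Pi_L$. The Fourier transform is $\hat g(\xi)=\int e^{-ix\cdot\xi}g(x)\,dx$, and the *spectrum* of $g$ is $\operatorname{supp}\hat g$. Controls are locally integrable in time with values in $L^p$. Positive constants $c,C$ may change from line to line.

Fix a real radial $\phi\in C_c^\infty(\mathbb R^d)$ that is supported in $B_2$ and equals $1$ on $B_1$. For $\lambda\ge1$, let $P_\lambda$ be convolution with $\pi_\lambda$, where $\hat\pi_\lambda=\phi(\cdot/\lambda)$. Since $(\pi_\lambda)$ is an approximate identity,
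$$\varepsilon(\lambda):=\|k-P_\lambda k\|_1\to0\qquad(\lambda\to\infty).$$

### B. Results from harmonic analysis

**Definition II.1.** The set $E$ is *$(L,\rho)$-thick* if $|E\cap(x+\Pi_L)|\ge\rho L^d$ for every $x$. It is *thick* if this holds for some $L,\rho>0$.

We use Kovrijkine's versions [14] of the Logvinenko–Sereda theorem.

**Theorem II.2.** *Let $E$ be thick.*

*(a) There is $C$ such that $\|g\|_2\le e^{C\lambda}\|\mathbf 1_Eg\|_2$ whenever $\lambda\ge1$ and $g\in L^2$ has spectrum in $B_\lambda$.*

*(b) If $d=1$ and the spectrum of $g\in L^2$ lies in $n$ intervals of length $l$, then $\|g\|_2\le C(E,n,l)\|\mathbf 1_Eg\|_2$.*

Let $\mathbf m=(m_n)_{n\geq0}$ be a positive log-convex sequence with $m_0=1$. It is *quasi-analytic* if $\sum m_{n-1}/m_n=\infty$. A smooth function $g$ is *of class $\mathbf m$* if $|\partial^\nu g|\le C^{|\nu|+1}m_{|\nu|}$ for some $C$ and all $\nu$. The following form of the Denjoy–Carleman theorem follows from [15, Theorems 1.3.5 and 1.3.8] by restricting to segments and taking tensor products.

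**Theorem II.3.** *If $\mathbf m$ is quasi-analytic, a function of class $\mathbf m$ on a cube that vanishes to infinite order at one point is zero. Otherwise, every $B_r$ supports an even, nonnegative, nonzero function of class $\mathbf m$ on $\mathbb R^d$.*

The next lemma moves a function onto $E$ without changing its low frequencies.

**Lemma II.4.** *Let $E$ be thick. There is $C$ such that for each $\lambda\ge1$ some integral operator $R_\lambda$ with real kernel satisfies, on every $L^p$ with $1\le p\le\infty$,*
$$R_\lambda=\mathbf 1_ER_\lambda,\qquad P_\lambda R_\lambda=P_\lambda,\qquad\|R_\lambda\|\le e^{C\lambda}.$$

*Proof.* Let $\mathcal H$ consist of the real $L^2$ functions with spectrum in $B_{3\lambda}$, with inner product $\int_Egh$. By Theorem II.2(a), it is a Hilbert space, and
$$|h(y)|+|\nabla h(y)|\le C\lambda^{1+d/2}\|h\|_2\le e^{C\lambda}\|h\|_{\mathcal H}.$$
Thus $\mathcal H$ has a continuous reproducing kernel $G$ with $|G(x,y)|\le e^{C\lambda}$.

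Fix a real Schwartz function $\eta$ with $\eta(0)=1$ and spectrum in $B_1$. Let $R_\lambda$ have the kernel
$$r(x,y)=\mathbf 1_E(x)G(x,y)\eta(x-y).$$
Young's inequality gives the norm bound. The function $x\mapsto\pi_\lambda(x'-x)\eta(x-y)$ lies in $\mathcal H$, so
$$\int\pi_\lambda(x'-x)r(x,y)\,dx=\pi_\lambda(x'-y).$$
By Fubini's theorem, $P_\lambda R_\lambda=P_\lambda$. ∎

## III. Stabilizability of the linear equation

We need a notion of stabilizability that records more than the exponential rate.

**Definition III.1.** A continuous function $\Theta:[0,\infty)\to(0,\infty)$ is *attainable in $L^p$* if there is $M$ such that every $a_0\in L^p$ admits a control $u$ for which the solution of (2) satisfies
$$\|a(t)\|_p\le M\Theta(t)\|a_0\|_p\quad(t\ge0),\qquad\|u\|_{L^p((0,\infty);L^p)}\le M\|a_0\|_p.$$

Open-loop stabilizability in the sense of [2] means that $e^{-\omega t}$ is attainable for some $\omega>0$.

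**Theorem III.2.** *Let $E$ be thick, $k\in L^1$ and $\alpha,\mu>0$. Put $F_\lambda=-\mu R_\lambda P_\lambda K$. There is $C$ such that, for all $\lambda\ge1$, $t\ge0$ and $1\le p\le\infty$, the operator norms on $L^p$ satisfy $\|F_\lambda\|\le e^{C\lambda}$ and*
$$\big\|e^{t(B+\mathbf 1_EF_\lambda)}\big\|\le(1+te^{C\lambda})\,e^{(\mu\varepsilon(\lambda)-\alpha)t}.\tag{4}$$
*In particular, for every $\omega\in(0,\alpha)$, a bounded feedback attains $e^{-\omega t}$.*

*Proof.* We have $B+\mathbf 1_EF_\lambda=-\alpha+H+N$, where
$$H=\mu K(1-P_\lambda),\qquad N=\mu(1-R_\lambda)P_\lambda K.$$
Here $\|H\|\le\mu\varepsilon(\lambda)$ and $\|N\|+\|F_\lambda\|\le e^{C\lambda}$. The operator $P_\lambda$ commutes with $K$ and $H$, and $P_\lambda(1-R_\lambda)=0$. Hence $Ne^{sH}N=0$ for all $s$. It follows that
$$W(t)=e^{tH}+\int_0^te^{(t-s)H}Ne^{sH}\,ds$$
satisfies $W'=HW+Ne^{tH}=(H+N)W$. Thus $W(t)=e^{t(H+N)}$, which gives (4). For the last assertion, choose $\lambda$ with $\mu\varepsilon(\lambda)<\alpha-\omega$. ∎

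The next proposition shows that the range of rates and the geometric assumption are sharp. For $p=2$ and radial kernels, part (b) is [6, Theorem 2.1(i)], and a weaker form of (a) is [6, Proposition 2.5].

**Proposition III.3.** *Let $\Theta$ be attainable in $L^p$ with constant $M$.*

*(a) If $1\le p\le\infty$ and $|E^c|>0$, then $M\Theta(t)\ge e^{-\alpha t}$ for all $t$.*

*(b) If $1<p\le\infty$, $\mu\kappa^*\ge\alpha$ and $\Theta(t)\to0$, then $E$ is thick.*

*Proof.* Let $\psi=e^{-i\xi\cdot x}\mathbf 1_U$ with $U$ bounded and $|U|>0$. The transpose of $K$ acts by
$$K^\top\psi(x)=e^{-i\xi\cdot x}\int k(y)e^{-i\xi\cdot y}\mathbf 1_U(x+y)\,dy.\tag{5}$$
Take $a_0=\bar\psi$ and a control as in Definition III.1. Then $J(t)=|U|^{-1}\int a(t)\psi$ satisfies $J(0)=1$ and $|J|\le M\Theta$. For $z\in\mathbb C$, equation (2) gives
$$|J'-(\mu z-\alpha)J|\le\mu M\Theta\,\frac{\|(K^\top-z)\psi\|_q}{\|\psi\|_q}+\frac{\|u(t)\|_p}{\|a_0\|_p}\,\frac{\|\mathbf 1_E\psi\|_q}{\|\psi\|_q}.$$
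If both quotients of $L^q$ norms tend to zero along a sequence of such $\psi$, integration yields
$$M\Theta(t)\ge e^{(\mu\operatorname{Re}z-\alpha)t}.\tag{6}$$

For (a), fix $U\subseteq E^c$, take $z=0$, and let $|\xi|\to\infty$. If $k\in C_c$, the functions $K^\top\psi$ are equicontinuous, are supported in a fixed compact set, and tend to zero pointwise by the Riemann–Lebesgue lemma. So they tend to zero in $L^q$. Density and Young's inequality extend this to $k\in L^1$.

For (b), choose $\xi$ with $\operatorname{Re}\kappa(\xi)=\kappa^*$ and put $z=\kappa(\xi)$. If $E$ is not thick, there are cubes $U_n$ of side $n$ with $|E\cap U_n|\le|U_n|/n$. Since $q<\infty$, the second quotient tends to zero. So does the first, by (5), Minkowski's inequality and dominated convergence. Then (6) contradicts $\Theta(t)\to0$. ∎

Only the rate $\alpha$ is left undecided. Our main result settles it in the Hilbert space setting.

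**Theorem III.4.** *Let $k\in L^1$ be even, let $E$ be measurable, and let $\alpha,\mu>0$. Then $e^{-\alpha t}$ is attainable in $L^2$ if and only if there is $c_0>0$ such that*
$$\|(K-z)\varphi\|_2\ge c_0z\|\varphi\|_2\quad\text{for all }z>0\text{ and all }\varphi\in L^2\text{ vanishing on }E.\tag{7}$$
*In that case the control can be chosen so that*
$$\|a(t)\|_2+\|u(t)\|_2\le Me^{-\alpha t}\|a_0\|_2.$$

Condition (7) involves neither $\alpha$ nor $\mu$.

*Proof.* The operator $A=\mu K$ is bounded and self-adjoint. With $b=e^{\alpha t}a$ and $v=e^{\alpha t}u$, equation (2) becomes $b'=Ab+\mathbf 1_Ev$. Let $X$ be the space of $L^2$ functions vanishing on $E$.

*a) Necessity.* Let $\varphi\in X$, and take a trajectory with $b(0)=\varphi$ and $\|b(t)\|_2\le M\|\varphi\|_2$. For $z>0$,
$$\frac{d}{dt}\Big(e^{-\mu zt}\langle b,\varphi\rangle\Big)=\mu e^{-\mu zt}\langle b,(K-z)\varphi\rangle.$$
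Integrating over $(0,\infty)$ gives (7) with $c_0=1/M$.

Assume (7) from now on. Steps b) to d) prove that
$$\|\varphi(0)\|_2\le C\int_0^\infty\|\varphi'+A\varphi\|_2\,dt\qquad\text{for all }\varphi\in C_c^1([0,\infty);X).\tag{8}$$

*b) A filter in time.* For $\vartheta\in C_c^\infty((0,\infty))$, put $\chi=\vartheta'$ and
$$\ell(x)=\int\chi(t)e^{-tx}\,dt=x\int\vartheta(t)e^{-tx}\,dt\qquad(x>0).$$
These functions $\ell$ are dense in $L^2((0,\infty),(1+x)^2dx/x)$. Indeed, if $h$ is orthogonal to all of them, then $\int_0^\infty e^{-tx}\bar h(x)(1+x)^2dx=0$ for every $t>0$. Uniqueness of the Laplace transform gives $h=0$.

By approximating the indicator function of $[1,1+c_0/4]$ and normalizing, we can therefore fix $\vartheta$ so that
$$\int_0^\infty|\ell(x)|^2\frac{dx}x=1,\qquad\int_0^\infty|(x-1)\ell(x)|^2\frac{dx}x\le\frac{c_0^2}4.\tag{9}$$
Set $\ell(x)=0$ for $x\le0$, and let $\operatorname{supp}\vartheta\subseteq[t_1,t_2]$ with $t_1>0$.

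*c) Averages over each time scale.* Let $r=\varphi'+A\varphi$ and $I=\int_0^\infty\|r\|_2\,dt$. Let $P_+$ be the spectral projection of $A$ onto $(0,\infty)$, and let $P_-=1-P_+$. Solving forward on the range of $P_+$ and backward on the range of $P_-$ gives
$$\varphi(t)=e^{-tA}P_+\varphi(0)+\int_0^te^{(s-t)A}P_+r(s)\,ds-\int_t^\infty e^{(s-t)A}P_-r(s)\,ds.$$
In particular, $\|P_-\varphi(0)\|_2\le I$.

For $T>0$, the average $\Phi_T=\int\chi(t)\varphi(Tt)\,dt$ belongs to $X$, and
$$\Phi_T=\ell(TA)\varphi(0)+\int_0^\infty n_{s/T}(TA)r(s)\,ds,\tag{10}$$
where
$$n_\sigma(x)=\begin{cases}\ \ \int_\sigma^\infty\chi(t)e^{(\sigma-t)x}\,dt,&x>0,\\-\int_0^\sigma\chi(t)e^{(\sigma-t)x}\,dt,&x\le0.\end{cases}$$
We claim that
$$\sup_{s>0,\ z\in\mathbb R}\ \int_0^\infty(1+T|z|)^2\,|n_{s/T}(Tz)|^2\,\frac{dT}T<\infty.\tag{11}$$
Write $\sigma=s/T$ and $x=Tz$, and split the integral into three ranges.

- The range $t_1/2\le\sigma\le2t_2$ has $dT/T$-measure $\log(4t_2/t_1)$. On it we use $(1+|x|)|n_\sigma(x)|\le\|\chi\|_1+\|\chi\|_\infty$.
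- If $\sigma<t_1/2$, then $n_\sigma(x)=0$ for $x\le0$. For $x>0$, integration by parts with $\chi=\vartheta'$ gives $|n_\sigma(x)|\le Cxe^{-t_1x/2}$. Since $dT/T=dx/x$, the contribution is bounded.
- If $\sigma>2t_2$, then $n_\sigma(x)=0$ for $x>0$. For $x\le0$, integration by parts gives $|n_\sigma(x)|\le C|x|e^{-\sigma|x|/2}$. Hence $(1+|x|)|n_\sigma(x)|\le C/\sigma$, which is square integrable for $d\sigma/\sigma$ on this range.

This proves (11).

*d) The square function estimate.* For a family $(G_T)_{T>0}$ in $L^2$, write $[G_T]^2=\int_0^\infty\|G_T\|_2^2\,dT/T$. By the spectral theorem, (9) controls the first term of (10). The spectral theorem, Minkowski's inequality and (11) control the second. We obtain
$$[\Phi_T]\ge\|P_+\varphi(0)\|_2-CI,\qquad[(TA-1)\Phi_T]\le\frac{c_0}2\|P_+\varphi(0)\|_2+CI.$$
Since $\Phi_T\in X$, condition (7) with $z=1/(\mu T)$ gives $[(TA-1)\Phi_T]\ge c_0[\Phi_T]$. Thus $\|P_+\varphi(0)\|_2\le CI$, and (8) follows.

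*e) Construction of the control.* Let $g\in L^2$. By (8), the functional $\varphi'+A\varphi\mapsto-\langle\varphi(0),g\rangle$ is well defined and bounded on a subspace of $L^1((0,\infty);L^2)$. By the Hahn–Banach theorem, it is represented by some $\beta\in L^\infty((0,\infty);L^2)$ of norm at most $C\|g\|_2$. Testing with scalar functions of time multiplied by elements of $X$, we find that for almost every $t>0$,
$$\beta(t)=g+\int_0^tA\beta(s)\,ds\quad\text{on }E^c.\tag{12}$$

On $E$ the function $\beta$ need not be differentiable in time, so we average it. Extend $\beta$ by zero to $t<0$ and set
$$b(t)=\int_{t-1}^t\beta(s)\,ds+\int_{\min(t,1)}^1e^{(t-s)A}g\,ds.$$
Then $b$ is Lipschitz and $\|b\|_2+\|b'\|_2\le C\|g\|_2$ almost everywhere. By (12), applying $\partial_t-A$ to the first term gives $\mathbf 1_{(0,1)}(t)g$ on $E^c$. Applying it to the second term gives $-\mathbf 1_{(0,1)}(t)g$. Therefore $v=b'-Ab$ vanishes on $E^c$, and $\|v(t)\|_2\le C\|g\|_2$.

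Finally, $b(0)=\int_0^1e^{-sA}g\,ds$. The self-adjoint operator $\int_0^1e^{-sA}ds$ is bounded below by $e^{-\|A\|}$. So we can choose $g$ with $b(0)=a_0$ and $\|g\|_2\le C\|a_0\|_2$. The pair $a=e^{-\alpha t}b$, $u=e^{-\alpha t}v$ has the required properties. ∎

## IV. Stabilizability of the nonlinear equation

In this section states and controls are real-valued, $f(0)=0$, and $f$ has Lipschitz constant $\Lambda$. Near zero, the linear feedback suffices.

**Corollary IV.1.** *Let $E$ be thick, $k\in L^1$, $f'(0)=1$, $1<p\le\infty$ and $0<\omega<\alpha$. For large $\lambda$, the solutions of (1) with $u=F_\lambda a$ satisfy $\|a(t)\|_p\le Me^{-\omega t}\|a_0\|_p$ whenever $\|a_0\|_p$ is sufficiently small.*

*Proof.* Put $g(\theta)=f(\theta)-\theta$. Given $\delta>0$, choose $r>0$ with $|g(\theta)|\le\delta|\theta|$ for $|\theta|\le r$. Split $k=k_1+k_2$ with $k_1\in C_c$ and $\|k_2\|_1\le\delta$. For $p<\infty$, the function $g(a)\mathbf 1_{\{|a|>r\}}$ has $L^1$ norm at most $Cr^{1-p}\|a\|_p^p$. Hence
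$$\|Kg(a)\|_p\le C\delta\|a\|_p+C\|k_1\|_p\,r^{1-p}\|a\|_p^p.$$
Thus $\|Kg(a)\|_p=o(\|a\|_p)$ as $\|a\|_p\to0$, and for $p=\infty$ this is immediate. Now apply Theorem III.2 with a rate $\omega'\in(\omega,\alpha)$. Duhamel's formula and Gronwall's lemma give the bound as long as $\|a(t)\|_p$ stays small, and therefore for all $t$. ∎

We call (1) *globally stabilizable at rate $\omega$ in $L^p$* if there are $M$ and a Lipschitz map $\mathcal F:L^p\to L^p$ with $\mathcal F(0)=0$ such that $u=\mathcal F(a)$ gives $\|a(t)\|_p\le Me^{-\omega t}\|a_0\|_p$ for every $a_0$.

To achieve this, we drive the activity on $E$ toward a profile whose synaptic output nearly cancels that of $E^c$. The tracking step is a standard high-gain argument, compare [16].

**Lemma IV.2.** *Let $1\le p\le\infty$ and $0<\omega<\alpha$. Let $R=\mathbf 1_ER$ be a bounded linear operator on $L^p$ with $\mu\Lambda\|K(1-R)\|<\alpha-\omega$. Suppose that $h:\mathbb R\to\mathbb R$ is Lipschitz, $h(0)=0$, and $\Psi(b)=h(-Rf(b))$ satisfies*
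$$f(\Psi(b))=-Rf(b)$$
*for all $b\in L^p$ vanishing on $E$. Then (1) is globally stabilizable at rate $\omega$ in $L^p$.*

*Proof.* Put $b=\mathbf 1_{E^c}a$ and $w=\mathbf 1_Ea-\Psi(b)$, and use the feedback $u=-\gamma w$. The closed loop is an ordinary differential equation in $L^p$ with a globally Lipschitz right-hand side. We have
$$Kf(a)=K(1-R)f(b)+K\big(f(\Psi(b)+w)-f(\Psi(b))\big).$$
Set $\omega'=\alpha-\mu\Lambda\|K(1-R)\|>\omega$. The map $\Psi$ is Lipschitz, and the equation for $b$ does not contain $\gamma$. So the upper right Dini derivatives satisfy
$$D^+\|b\|_p\le-\omega'\|b\|_p+C\|w\|_p,\qquad D^+\|w\|_p\le-\gamma\|w\|_p+C(\|b\|_p+\|w\|_p),$$
with $C$ independent of $\gamma$. Let $V=\|b\|_p+\delta\|w\|_p$ with $\delta=(\omega'-\omega)/C$. For large $\gamma$ we get $D^+V\le-\omega V$. Since $V$ is comparable to $\|a\|_p$, the claim follows. ∎

Let $Y$ be the Banach space of real continuous functions with
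$$\|g\|_Y=\sup_x(1+|x|)^{d+1}|g(x)|<\infty.$$
Let $\mathcal K(\mathbf m)$ consist of the smooth kernels with $\|\partial^\nu k\|_Y\le C^{|\nu|+1}m_{|\nu|}$ for some $C$ and all $\nu$. By Cauchy's estimates, Gaussians and Mexican hats belong to the quasi-analytic class with $m_n=n!$.

**Theorem IV.3.** *Let $1\le p\le\infty$.*

*(a) Let $\mathbf m$ be quasi-analytic, $k\in\mathcal K(\mathbf m)$, $E$ thick, and $f:\mathbb R\to\mathbb R$ bi-Lipschitz. For all $\alpha,\mu>0$, equation (1) is globally stabilizable in $L^p$ at every rate $\omega\in(0,\alpha)$.*

*(b) Suppose that $\mathbf m$ is not quasi-analytic, and let $0<\delta<1$. Put $E=\mathbb R^d\setminus B_\delta$ and $f(\theta)=\theta+\delta(\sqrt{1+\theta^2}-1)$, so that $|f'-1|\le\delta$. There is an even Schwartz kernel $k\in\mathcal K(\mathbf m)$ with the following property. Whenever $\mu>\alpha$, some $a_0\in C_c^\infty$ leads to $\|a(t)\|_p\to\infty$ under every control.*

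Quasi-analyticity was linked to thick sets in [17] and was used for linear control problems in [6]. Step a) below follows the usual duality proof of Runge approximation, as used for nonlocal operators in [18].

*Proof.* *a) Approximation in one cube.* Let $E$ be $(L,\rho)$-thick and put $k_y=k(\cdot-y)$. By Taylor's formula, $y\mapsto k_y$ is smooth with values in $Y$. The set
$$\mathcal W=\Big\{w\in L^2(\Pi_L):0\le w\le1,\ \int w\ge\rho L^d\Big\}$$
is weakly compact. For $w\in\mathcal W$ and bounded Borel $g$, put
$$I(w,g)=\int_{\Pi_L}w(y)g(y)k_y\,dy\in Y.$$

Fix $w$, and suppose that $\ell\in Y^*$ annihilates every $I(w,g)$. The function $H(y)=\ell(k_y)$ is of class $\mathbf m$ on $\Pi_L$. It vanishes almost everywhere on $\{w>0\}$, which has positive measure. The gradient of a smooth function vanishes almost everywhere on its zero set, so by induction $H$ has a zero of infinite order. Theorem II.3 gives $\ell(k)=H(0)=0$. By the Hahn–Banach theorem, $k$ lies in the closure of the subspace formed by the $I(w,g)$.

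*b) Uniformity in space.* For fixed $g$, the map $w\mapsto I(w,g)$ is a compact operator from $L^2(\Pi_L)$ to $Y$, because $y\mapsto k_y$ is uniformly continuous on $\Pi_L$. It is therefore weak-to-norm continuous on $\mathcal W$. Given $\epsilon>0$, compactness yields $g_1,\dots,g_n$ such that every $w\in\mathcal W$ satisfies $\|k-I(w,g_j)\|_Y<\epsilon$ for some $j$.

The function $w_y=\mathbf 1_E(\cdot+y)|_{\Pi_L}$ lies in $\mathcal W$ and depends continuously on $y\in\mathbb R^d$. Hence the least admissible index $j(y)$ for $w_y$ is measurable. Let $R$ have the kernel
$$\mathbf 1_E(x)\,\mathbf 1_{\Pi_L}(x-y)\,g_{j(y)}(x-y).$$
Then $R$ is bounded on $L^p$. The operator $K(1-R)$ has the kernel $(k-I(w_y,g_{j(y)}))(x-y)$, whose modulus is at most $\epsilon(1+|x-y|)^{-d-1}$. Thus $\|K(1-R)\|\le C\epsilon$. For small $\epsilon$, Lemma IV.2 with $h=f^{-1}$ proves (a).

*c) The counterexample.* By Theorem II.3, there is an even, nonzero $\beta\ge0$ of class $\mathbf m$ supported in $B_{\delta/2}$. Put $\psi=\beta*\beta$ and $\varphi=e^{-|x|}\psi$. Since $\hat\psi=\hat\beta^2\ge0$ and $\hat\psi(0)>0$,
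$$\hat\varphi=c_d\,\hat\psi*(1+|\cdot|^2)^{-(d+1)/2}\ge c(1+|\xi|)^{-d-1}.$$
Each derivative of $\hat\varphi$ is bounded. Hence $\hat\beta/\hat\varphi=\hat\zeta$ for a real even Schwartz function $\zeta$. The kernel $k=\beta*\zeta$ satisfies $\|\partial^\nu k\|_Y\le C\|\partial^\nu\beta\|_\infty$, so $k\in\mathcal K(\mathbf m)$. By construction, $K\varphi=\psi$.

For $x\in B_\delta$ we have
$$f(\theta)\ge\theta+\delta|\theta|-\delta\ge e^{-|x|}\theta-\delta.$$
Since $\varphi$ vanishes on $E$, the quantity $J(t)=\int a(t)\varphi$ satisfies, under every control,
$$J'=-\alpha J+\mu\int f(a)\psi\ge(\mu-\alpha)J-\mu\delta\int\psi.$$
If $a_0$ is a large positive multiple of $\psi$, then $J(t)\to\infty$. ∎

A saturating transfer function limits the output that $E$ can supply. The density of $E$ then matters.

**Proposition IV.4.** *Let $f=\tanh$ and $k\in L^1$.*

*(a) For all $\mu>0$ and $0<\omega<\alpha$, there is $L_0>0$ with the following property. If $E$ is $(L,\rho)$-thick with $L\le L_0$ and $\rho>1/2$, then (1) is globally stabilizable at rate $\omega$ in every $L^p$.*

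*(b) Let $k\ge0$, $\int k=1$ and $0<\rho<1/2$. For all sufficiently large $\mu$ and sufficiently small $L$, there is an $(L,\rho)$-thick set from which (1) is not globally stabilizable in $L^\infty$.*

*Proof.* Tile $\mathbb R^d$ by cubes $Q$ of side $L$. Suppose that $w$ has mean zero on each $Q$. Subtracting from $k(x-y)$ its mean over $y\in Q$ gives
$$|Kw|\le\Delta_L*|w|,\qquad\Delta_L(x)=L^{-d}\int_{\Pi_{2L}}|k(x)-k(x-y)|\,dy.\tag{13}$$
Moreover, $\|\Delta_L\|_1\to0$ as $L\to0$.

For (a), put $Rg=\sum_Q\mathbf 1_{E\cap Q}|E\cap Q|^{-1}\int_Qg$. Then $\|R\|\le2$, and (13) gives $\|K(1-R)\|\le3\|\Delta_L\|_1$. If $b$ vanishes on $E$, then $|Rf(b)|\le\tau:=(1-\rho)/\rho<1$. Apply Lemma IV.2 with a Lipschitz function $h$ that equals $\operatorname{artanh}$ on $[-\tau,\tau]$.

For (b), let $E$ be $L\mathbb Z^d$-periodic with density $\rho$, and fix $\rho'\in(\rho,1/2)$. For small $L$, (13) with $w=\mathbf 1_E-\rho$ gives $K\mathbf 1_E\le\rho'$. Choose $\theta>0$ with $c_1=(1-\rho')\tanh\theta-\rho'>0$. Let $\mu c_1\ge2\alpha\theta$ and $a_0\equiv2\theta$. As long as $a\ge\theta$ on $E^c$, we have $Kf(a)\ge c_1$, and Duhamel's formula gives $a\ge2\theta$ on $E^c$. By continuity in $L^\infty$, this persists for all time under every control. ∎

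## V. Examples

We return to the linear equation and apply Section III to two families of kernels.

### A. Gaussian and Mexican hat kernels

Call $E_0$ *Schrödinger observable* if there are $C,T$ such that
$$\|g\|_2^2\le C\int_0^T\|\mathbf 1_{E_0}e^{it\Delta}g\|_2^2\,dt\qquad(g\in L^2).$$
Such a set is thick [19, Theorem 2.6]. By a result of Miller, stated in [19, Proposition 1.3], there are then $C,D>0$ such that, for all $\lambda\geq0$,
$$\|g\|_2\le C\|\mathbf 1_{E_0}g\|_2\quad\text{if }\operatorname{supp}\hat g\subseteq\big\{\big||\xi|^2-\lambda^2\big|\le D\big\}.\tag{14}$$
Every nonempty open $L\mathbb Z^d$-periodic set is Schrödinger observable [20].

**Corollary V.1.** *Let $k\in L^1$ be even, with $\kappa(\xi)=e^{-W(|\xi|)}$ for $|\xi|\ge r_0>0$, where $W\in C^1$. Then $e^{-\alpha t}$ is attainable in $L^2$ for all $\alpha,\mu>0$ in each of the following cases.*

*(a) $d=1$, $W'\ge c>0$, and $E$ is thick.*

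*(b) $W'(r)\ge cr$ with $c>0$, and $E\supseteq E_0+B_{r_1}$ for some $r_1>0$ and some Schrödinger observable set $E_0$.*

Both conditions on $W$ hold for Gaussians and for the Mexican hat used in the simulations of [2]. Case (b) includes every nonempty open $L\mathbb Z^d$-periodic set.

*Proof.* Let $\Sigma_z=\{|\kappa-z|\le\delta z\}$, with $\delta\in(0,1/2]$ to be fixed. It suffices to prove
$$\|g\|_2\le C\|\mathbf 1_Eg\|_2\quad\text{for all }z>0\text{ and all }g\text{ with spectrum in }\Sigma_z.\tag{15}$$
Indeed, let $\varphi$ vanish on $E$ and let $\hat g=\mathbf 1_{\Sigma_z}\hat\varphi$. Then
$$\|\mathbf 1_Eg\|_2\le\|\varphi-g\|_2\le(\delta z)^{-1}\|(K-z)\varphi\|_2,$$
so (15) implies (7).

For $z$ bounded away from zero, $\Sigma_z$ lies in a fixed ball and Theorem II.2(a) applies. For small $z$, define $\lambda_z$ by $W(\lambda_z)=\log(1/z)$. Then $\lambda_z\to\infty$ as $z\to0$, and $|W(|\xi|)-W(\lambda_z)|\le2\delta$ on $\Sigma_z\setminus B_{r_0}$.

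In case (a), $\Sigma_z$ thus lies in three intervals of bounded length, and Theorem II.2(b) gives (15).

In case (b), we have $||\xi|^2-\lambda_z^2|\le4\delta/c$ on $\Sigma_z\setminus B_{r_0}$. Choose $\delta\le cD/4$. Split $g=g_1+g_2$ into its parts with frequencies inside and outside $B_{r_0}$, and take a Lipschitz function $\chi$ with $\mathbf 1_{E_0}\le\chi\le\mathbf 1_E$. Theorem II.2(a) and (14) give $\|g_j\|_2^2\le C\int\chi|g_j|^2$ for $j=1,2$. The cross term satisfies
$$\Big|\int\chi g_1\bar g_2\Big|\le C\lambda_z^{-1}\|\nabla(\chi g_1)\|_2\|g_2\|_2\le C\lambda_z^{-1}\|g\|_2^2.$$
It can be absorbed for small $z$, which proves (15). ∎

### B. Kernels of finite smoothness

**Theorem V.2.** *Let $s>0$ and $1\le p\le\infty$. For $\gamma>0$, put*
$$\Theta_\gamma(t)=\exp\big(-\alpha t+\gamma t^{1/(1+s)}\big).$$

*(a) If $E$ is thick and $\varepsilon(\lambda)=O(\lambda^{-s})$, then $\Theta_\gamma$ is attainable in $L^p$ for large $\gamma$. This applies to the Bessel kernel, given by $\kappa(\xi)=(1+|\xi|^2)^{-s/2}$.*

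*(b) For the Bessel kernel, if $E^c$ contains a ball, then $\Theta_\gamma$ is not attainable in $L^p$ for small $\gamma$.*

Up to a constant factor, $e^{-|x|}$ is the Bessel kernel with $s=d+1$. The proof of (b) adapts the use of high-frequency wave packets in Koenig's work on fractional heat equations [21].

*Proof.* *a) Upper bound.* On the interval $[2^j-1,2^{j+1}-1)$, $j\ge0$, apply the feedback $F_{\lambda_j}$ with $\lambda_j=2^{j/(1+s)}$. Since $2^j\varepsilon(\lambda_j)\le C\lambda_j$, estimate (4) shows that $e^{\alpha t}\|a(t)\|_p$ grows by a factor of at most $e^{C\lambda_j}$ on this interval. For $t$ in this interval, we also have $\sum_{i\le j}\lambda_i\le C(1+t)^{1/(1+s)}$ and $\|u(t)\|_p\le e^{C\lambda_j}\|a(t)\|_p$. Hence
$$\|a(t)\|_p+\|u(t)\|_p\le M\Theta_\gamma(t)\|a_0\|_p$$
for large $\gamma$.

For the Bessel kernel, the functions $\lambda^s(\phi(\zeta/2)-\phi(\zeta))\kappa(\lambda\zeta)$, $\lambda\geq1$, are supported in a fixed annulus and are bounded in every $C^n$. Thus $\|(P_{2\lambda}-P_\lambda)k\|_1\le C\lambda^{-s}$. Summing over dyadic multiples of $\lambda$ gives $\varepsilon(\lambda)\le C\lambda^{-s}$.

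*b) Wave packets.* After a translation, $Q=\{|x|_\infty\le r\}\subseteq E^c$ for some $r>0$. Let $U=2e_1+B_1$, where $e_1$ is the first coordinate vector. For $n\ge d+1$, convolve the indicator function of $2e_1+B_{1/2}$ with $n$ copies of a fixed mollifier rescaled to radius $1/(4n)$. The result $\chi_n$ is supported in $U$, equals $1$ on $2e_1+B_{1/4}$, and satisfies $|\partial_j^l\chi_n|\le(Cn)^l$ for $0\le l\le n$.

With $\Gamma\ge1$ to be chosen, put $\lambda=\Gamma n$ and $T=n\lambda^s/\mu$. The function
$$\kappa_\lambda(\zeta)=\lambda^s\kappa(\lambda\zeta)=(\lambda^{-2}+\zeta\cdot\zeta)^{-s/2}$$
is holomorphic and bounded on a fixed complex neighborhood of $U$, uniformly in $\lambda\ge1$. On $U$ it is at least $c_1=10^{-s/2}$. For $0\le t\le T$, define
$$\psi_t(x)=\int e^{i\lambda x\cdot\zeta}\chi_n(\zeta)\,e^{-n(t/T)\kappa_\lambda(\zeta)}\,d\zeta.$$
Then $\partial_t\psi_t=-\mu K\psi_t$, $|\psi_0|\le C$, and $|\psi_T|\le Ce^{-c_1n}$.

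By Cauchy's estimates, the derivatives $\partial_j^l$ of $e^{-n(t/T)\kappa_\lambda}$ and of $\kappa_\lambda e^{-n(t/T)\kappa_\lambda}$ are bounded on $U$ by $l!\,C^le^{Cn}$. By Leibniz's rule, the derivatives $\partial_j^n$ of their products with $\chi_n$ are bounded by $(C_1n)^n$, with $C_1$ independent of $\Gamma$, $n$ and $t$. Integrating by parts $n$ times gives
$$|\psi_t(x)|+|K\psi_t(x)|\le C\Big(\frac{C_1}{\Gamma|x|_\infty}\Big)^n.$$
Fix $\Gamma=\max(1,eC_1/r)$. Then $\mathbf 1_{Q^c}\psi_t$ and $\mathbf 1_{Q^c}K\psi_t$ have norm at most $Ce^{-n}$ in $L^1\cap L^\infty$.

*c) Lower bound.* Take $a_0=\bar\psi_0$, so that $\|a_0\|_p\le C$, and take any control. Put $b=e^{\alpha t}a$, $S=\sup_{t\le T}\|b(t)\|_p$ and $J(t)=\int_Qb(t)\psi_t$. Since the control does not act on $Q$,
$$J'=\mu\int b\,(K\mathbf 1_Q\psi_t-\mathbf 1_QK\psi_t)=\mu\int b\,(\mathbf 1_{Q^c}K\psi_t-K\mathbf 1_{Q^c}\psi_t).$$
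Thus $|J'|\le Ce^{-n}S$ and $|J(T)|\le Ce^{-c_1n}S$. By Plancherel's theorem, $J(0)\ge c\lambda^{-d}-Ce^{-2n}$. For large $n$ we conclude that
$$c\lambda^{-d}\le C(e^{-c_1n}+Te^{-n})S.$$
Both $\lambda$ and $T$ grow like powers of $n$, so $S\ge e^{c_1n/2}\|a_0\|_p$ for large $n$. Since $n$ is a fixed multiple of $T^{1/(1+s)}$, this excludes $\Theta_\gamma$ for small $\gamma$. ∎

## VI. Discussion

For the linear field, the coupling strength does not limit stabilizability from thick sets. If such a set does not have full measure, the supremum of the attainable rates is $\alpha$. What happens at this rate depends on the kernel. The Mexican hat attains it in $L^2$ from every thick subset of the line. The exponential kernel loses a stretched exponential factor as soon as the control set misses a ball.

For the nonlinear field, global stabilization requires more than thickness. In Theorem IV.3(b) it fails although the linearization is stabilizable and the control acts everywhere outside a small ball. The threshold in that theorem concerns classes of kernels, and we have not characterized the individual kernels for which global stabilization holds.

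Several questions remain. Theorem III.4 is restricted to even kernels, $p=2$ and open-loop controls. We have not decided whether the Gaussian satisfies (7) for every thick set in dimension $d\ge2$, nor determined the best constant $\gamma$ in Theorem V.2. The questions on approximate controllability, delays and multiple populations raised in [2] are not treated here.

## References

[1] S. Amari, "Dynamics of pattern formation in lateral-inhibition type neural fields," *Biol. Cybern.*, vol. 27, 1977.

[2] C. Bombach and M. Ragni, "Stabilizability of neural fields from thick subsets," arXiv:2607.26883, 2026.

[3] A. Chaillet, G. I. Detorakis, S. Palfi, and S. Senova, "Robust stabilization of delayed neural fields with partial measurement and actuation," *Automatica*, vol. 83, 2017.

[4] L. Brivadis, A. Chaillet, and J. Auriol, "Adaptive observer and control of spatiotemporal delayed neural fields," *Systems Control Lett.*, vol. 186, 2024.

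[5] M. Egidi, D. Gallaun, C. Seifert, and M. Tautenhahn, "Sufficient criteria for stabilization properties in Banach spaces," *Integral Equations Operator Theory*, vol. 96, 2024.

[6] P. Alphonse and J. Martin, "Stabilization and approximate null-controllability for a large class of diffusive equations from thick control supports," arXiv:2101.03772, 2021.

[7] S. Huang, G. Wang, and M. Wang, "Characterizations of stabilizable sets for some parabolic equations in $\mathbb R^n$," *J. Differential Equations*, vol. 272, 2021.

[8] K. Kunisch, G. Wang, and H. Yu, "Frequency-domain criterion on the stabilizability for infinite-dimensional linear control systems," *J. Math. Pures Appl.*, 2025.

[9] C. Quan and G. Wang, "Endpoint asymptotics of optimal stabilization prefactors," arXiv:2609.05863, 2026.

[10] D. L. Russell and G. Weiss, "A general necessary condition for exact observability," *SIAM J. Control Optim.*, vol. 32, 1994.

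[11] B. H. Haak and F. L. Schwenninger, "The Hautus test for bounded analytic semigroups," arXiv:2611.38341, 2026.

[12] N. Burq and M. Zworski, "Geometric control in the presence of a black box," *J. Amer. Math. Soc.*, vol. 17, 2004.

[13] L. Miller, "Controllability cost of conservative systems: resolvent condition and transmutation," *J. Funct. Anal.*, vol. 218, 2005.

[14] O. Kovrijkine, "Some results related to the Logvinenko–Sereda theorem," *Proc. Amer. Math. Soc.*, vol. 129, 2001.

[15] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer, 1990.

[16] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[17] B. Jaye and M. Mitkovski, "Quantitative uniqueness properties for $L^2$ functions with fast decaying, or sparsely supported, Fourier transform," arXiv:1808.02149, 2018.

[18] T. Ghosh, M. Salo, and G. Uhlmann, "The Calderón problem for the fractional Schrödinger equation," *Anal. PDE*, vol. 13, 2020.

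[19] J. Martin and K. Pravda-Starov, "Geometric conditions for the exact controllability of fractional free and harmonic Schrödinger equations," arXiv:2007.04096, 2020.

[20] M. Täufer, "Controllability of the Schrödinger equation on unbounded domains without geometric control condition," *ESAIM Control Optim. Calc. Var.*, vol. 29, 2023.

[21] A. Koenig, "Lack of null-controllability for the fractional heat equation and related equations," *SIAM J. Control Optim.*, vol. 58, 2020.
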